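# A Martingale-Free Proof of the Approachability Theorem for Markovian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** A decision maker controls a Markov chain jointly with an opponent, and wants the time-averaged vector payoff to converge to a given closed set. Shimkin and Shwartz showed that this can be guaranteed, almost surely and uniformly over the opponent's strategies, if a separation condition holds and the cycles between visits to a fixed state have uniformly bounded second moments. We give a shorter proof, for the same strategy and under the same hypotheses. The state space is countable, the payoffs may be unbounded, and the set need be neither convex nor bounded. The martingale argument, the interpolation within cycles, and the conversion from cycles to stages are all replaced by one pathwise inequality. The characterization of approachable convex sets is also recovered, under the original assumption of stable stationary optimal strategies.

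## I. Introduction

Suppose that a controller, DM1, is judged by several long-run averages at once, such as throughput, delay and cost. The acceptable combinations form a set $B$. The system is also driven by a second decision maker, DM2, about whose intentions nothing is known. When can DM1 force the vector of averages to converge to $B$?

For repeated matrix games, Blackwell [1] proposed to project the current average onto $B$, and to play so that the next expected payoff lies beyond the hyperplane through the projection. Shimkin and Shwartz [12, Theorem 3.1] extended this to controlled Markov chains, with cycles between visits to a fixed state in the role of single plays. Their theorem is the subject of this paper.

Their proof starts with a mean-square recursion for the distance to $B$ at the return times. Three further arguments follow:

1. A supermartingale strong law [12, Proposition 4.1] gives convergence along the return times.
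2. An oscillation estimate and a union bound control the stages inside each cycle.
3. A tail estimate for the return times converts a rate in cycles into a rate in stages.

The standard short proof for matrix games [9], [11, Section 1.1.1] applies Doob's inequality to an auxiliary supermartingale. Applied to cycles, it shortens the first argument but leaves the other two. Later work on Markov models treats different strategies or settings. Milman [10] uses blocks of growing length, Kamal [6] uses two time scales for finite ergodic chains and convex sets, and Kalathil, Borkar and Jain [5] use stochastic approximation for finite Stackelberg games.

Here all three arguments are removed. Along each sample path, we bound the squared cumulative distance by adding up the most it could increase in each cycle. This discards all cancellation. Nevertheless, by the mean-square recursion, the resulting bound at stage $n$ has expectation $O(n^{3/2})$, which is small compared with the normalization $n^2$. The bound is a sum of nonnegative terms, so it controls all stages at once. Beyond conditioning on the past, the proof needs only the triangle, Cauchy–Schwarz and Markov inequalities.

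Several ingredients are due to others. The recursion is Blackwell's. Its form for cycles and the bound on the projections come from [12], and both are proved again below. Deducing strong laws from mean-square estimates is classical [2], [8], and Lehrer [7] used that principle for approachability in infinite dimensions. Bounding a square by its variation and then applying Cauchy–Schwarz is familiar from the large sieve [3], and our weights are of the kind used in [4]. The contribution is the use of these devices, in step iii) of Section IV, to replace the whole convergence argument.

Section II describes the model. Section III states the theorem and derives the other approachability results of [12] from it. Section IV contains the proof, and Section V some closing comments.

*Notation:* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $d(x,B)$ for the distance from $x$ to $B$, and $U$ for the unit sphere of $\mathbb R^q$. For a random variable or vector, $\|X\|=(E|X|^2)^{1/2}$.

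## II. The Model

The model is that of [12]. The state space is countable and both action sets are finite. At stage $n=0,1,\dots$, the decision makers observe the history $h_n$, consisting of the past states and actions and the current state $s_n$. They choose actions $a_n^1,a_n^2$ independently. The payoff is $r_n=r(s_n,a_n^1,a_n^2)\in\mathbb R^q$, and the next state is drawn from $p(\cdot\mid s_n,a_n^1,a_n^2)$. Put

$$\bar r_0=0,\qquad \bar r_n=\frac1n\sum_{m=0}^{n-1}r_m\quad(n\ge1).$$

A strategy assigns a distribution over actions to each history. There are only countably many finite histories, so no questions of measurability arise. Let $\Pi_i$ be the set of strategies of DM$i$. Let $F\subset\Pi_1$ and $G\subset\Pi_2$ be the *stationary* strategies, which depend only on the current state. Expectation from the initial state $s$ is written $E^s_{\pi_1,\pi_2}$. To *start* a strategy at a given stage is to apply it to the history from that stage on.

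Fix a state $0$, which is the initial state unless another is specified. Define

$$T(0)=0,\qquad T(k+1)=\inf\{n>T(k):s_n=0\},\qquad \tau=T(1).$$

A strategy $\pi_1$ is *stable*, with constant $M<\infty$, if

$$E^0_{\pi_1,\pi_2}\,\tau^2\le M^2,\qquad E^0_{\pi_1,\pi_2}\Big(\sum_{n=0}^{\tau-1}|r_n|\Big)^2\le M^2\qquad\forall\pi_2\in\Pi_2. \tag{2.1}$$

A family of strategies is *uniformly stable* if one constant serves for all its members. The same terms apply to DM2. When either strategy is stable, the average payoff per cycle is

$$\phi(\pi_1,\pi_2)=\frac{E^0_{\pi_1,\pi_2}\sum_{n=0}^{\tau-1}r_n}{E^0_{\pi_1,\pi_2}\,\tau},$$

and $|\phi(\pi_1,\pi_2)|\le M$.

The remaining definitions are needed only for Corollary 3.3 and Theorem 3.4. For $u\in U$, the scalar game in direction $u$ has *value* $v(u)$ if

$$v(u)=\sup_{\pi_1}\inf_{\pi_2}\liminf_n E^0_{\pi_1,\pi_2}\langle\bar r_n,u\rangle=\inf_{\pi_2}\sup_{\pi_1}\limsup_n E^0_{\pi_1,\pi_2}\langle\bar r_n,u\rangle .$$

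Strategies attaining the outer supremum or the outer infimum are *optimal*.

**C1)** For each $u\in U$ the value exists and DM1 has an optimal strategy $f^*(u)\in F$. These strategies are uniformly stable.

**C2)** In addition to C1), DM2 has a stable optimal strategy $g^*(u)\in G$ for each $u\in U$.

## III. Approachability: Definitions and Results

*Definition 3.1:* A set $B$ is *approachable* by DM1 from a given initial state if some $\pi_1\in\Pi_1$ satisfies

$$\lim_{N\to\infty}\ \sup_{\pi_2\in\Pi_2}P_{\pi_1,\pi_2}\Big(\sup_{n\ge N}d(\bar r_n,B)>\epsilon\Big)=0\qquad\forall\epsilon>0. \tag{3.1}$$

It is *excludable* by DM2 if, for some $\delta>0$, DM2 can approach $\{x:d(x,B)\ge\delta\}$ in the same sense.

Thus (3.1) is almost sure convergence at a uniform rate. No set is both approachable and excludable, as one sees by playing the two strategies against each other.

From now on $B\subset\mathbb R^q$ is nonempty and closed. For each $\rho\in\mathbb R^q$, fix a point $C_\rho$ of $B$ nearest to $\rho$. For $\rho\notin B$, put $u_\rho=(C_\rho-\rho)/|C_\rho-\rho|$.

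**Theorem 3.1:** Assume the following condition.

**SC1)** There is a uniformly stable family $\{\pi_1(\rho):\rho\notin B\}$ such that

$$\langle\phi(\pi_1(\rho),\pi_2)-C_\rho,\,u_\rho\rangle\ge0\qquad\forall\rho\notin B,\ \pi_2\in\Pi_2. \tag{3.2}$$

Let $\Pi_1'\subset\Pi_1$ be any nonempty uniformly stable family, and let $M$ be a stability constant for both families. At each time $T(k)$, let DM1 start the following strategy and keep it until $T(k+1)$:

- $\pi_1(\bar r_{T(k)})$, if $k\ge1$ and $\bar r_{T(k)}\notin B$;
- otherwise, any member of $\Pi_1'$, which may depend on the history.

Then, with $L=M\,(1+2M+d(0,B))$, we have for all $\pi_2\in\Pi_2$ and $N\ge1$

$$E\,\sup_{n\ge N}d(\bar r_n,B)^2\le\frac{9L^2}{\sqrt N}. \tag{3.3}$$

In particular, this strategy approaches $B$ from state $0$.

The last assertion is [12, Theorem 3.1], in the more general form given in the remark that follows it there. The proof is in Section IV, and uses nothing from the rest of this section.

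**Corollary 3.2:** Assume SC1), and let $\sigma\in\Pi_1$ satisfy (2.1), for some constant, with $E^s$ in place of $E^0$. Then $B$ is approachable from $s$, by using $\sigma$ until $T(1)$ and the above rule afterwards.

*Proof:* Enlarge $M$ to cover $\sigma$. The proof in Section IV uses only these two moment bounds for the stages before $T(1)$, so it applies unchanged. □

To pass to the scalar games, suppose that one of $\pi_1,\pi_2$ is stable and that both are restarted at every visit to $0$. Then

$$E\,\bar r_n\to\phi(\pi_1,\pi_2). \tag{3.4}$$

This is the renewal-reward theorem. It also follows from Section IV with $B=\{\phi(\pi_1,\pi_2)\}$, since the only properties of the play used there, (4.1) and (4.2), then hold by stability and the definition of $\phi$.

Restarting does not alter a stationary strategy. Playing an optimal stationary strategy against the restarted version of an arbitrary one therefore gives, for all $u\in U$, $\pi_1$ and $\pi_2$,

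$$\langle\phi(f^*(u),\pi_2),u\rangle\ge v(u)\qquad\text{under C1)}, \tag{3.5}$$

$$\langle\phi(\pi_1,g^*(u)),u\rangle\le v(u)\qquad\text{under C2)}. \tag{3.6}$$

**Corollary 3.3:** Assume C1). If $v(u_\rho)\ge\langle C_\rho,u_\rho\rangle$ for all $\rho\notin B$, then $B$ is approachable from state $0$, with $\pi_1(\rho)=f^*(u_\rho)$.

*Proof:* By (3.5), these strategies satisfy SC1). □

Now let $B$ be convex. Put $U(B)=\{u_\rho:\rho\notin B\}$ and $\mu(u)=\inf_{\beta\in B}\langle\beta,u\rangle$. By convexity, $\mu(u_\rho)=\langle C_\rho,u_\rho\rangle$.

If $f\in F$, $g\in G$ and one of them is stable, then (3.4) shows that $R(f,g):=\lim_nE^0_{f,g}\bar r_n$ equals $\phi(f,g)$. For stable $g$, the closed convex hull $\bar R(F,g)$ of $\{R(f,g):f\in F\}$ is therefore compact.

**Theorem 3.4:** Assume C2), and let $B$ be nonempty, closed and convex. Each of the following is equivalent to approachability of $B$ from state $0$.

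- **NSC1:** Some uniformly stable family $\{f(u):u\in U(B)\}\subset F$ satisfies $\langle R(f(u),g),u\rangle\ge\mu(u)$ for all $u\in U(B)$ and $g\in G$.
- **NSC2:** These inequalities hold with $f(u)=f^*(u)$.
- **NSC3:** $v(u)\ge\mu(u)$ for all $u\in U(B)$.
- **NSC4:** $\bar R(F,g)\cap B\ne\varnothing$ for all stable $g\in G$.

If they fail, DM2 can exclude $B$ with a stationary strategy.

*Proof:* a) NSC3 implies NSC2 by (3.5), and NSC2 implies NSC1 by C1).

b) Assume NSC1, and suppose that $\bar R(F,g)$ misses $B$ for some stable $g$. Choose $\rho\in\bar R(F,g)$ nearest to $B$. Then $\rho$ is also the point of this convex set nearest to $C_\rho$. Hence every $x\in\bar R(F,g)$ satisfies

$$\langle x,u_\rho\rangle\le\langle\rho,u_\rho\rangle<\langle C_\rho,u_\rho\rangle=\mu(u_\rho).$$

Taking $x=R(f(u_\rho),g)$ contradicts NSC1. So NSC4 holds.

c) Assume NSC4, let $u\in U(B)$, and take $\beta\in\bar R(F,g^*(u))\cap B$. By (3.6), $\mu(u)\le\langle\beta,u\rangle\le v(u)$. This is NSC3, so the four conditions are equivalent.

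d) If NSC3 holds, $B$ is approachable by Corollary 3.3. If it fails at $u$, the half-space $H=\{x:\langle x,u\rangle\le v(u)\}$ lies at distance at least $\mu(u)-v(u)>0$ from $B$. With the roles of the decision makers exchanged, (3.6) is condition SC1) for $H$ and the single strategy $g^*(u)$. By Theorem 3.1, playing $g^*(u)$ throughout approaches $H$, and so excludes $B$. □

## IV. Proof of Theorem 3.1

Fix $\pi_2$. For $k\ge0$, cycle $k$ is the set $I_k$ of stages $T(k)\le m<T(k+1)$. Let $\tau_k$ be its length, and let $E_k$ denote expectation given $h_{T(k)}$. Write $d_n=d(\bar r_n,B)$ and

$$c_k=C_{\bar r_{T(k)}},\qquad z_k=T(k)\,(\bar r_{T(k)}-c_k).$$

Thus $z_0=0$ and $|z_k|=T(k)\,d_{T(k)}$. The cycle sums we need are

$$V_k=\sum_{m\in I_k}|r_m|,\qquad y_k=\sum_{m\in I_k}(r_m-c_k),\qquad Y_k=\sum_{m\in I_k}|r_m-c_k| .$$

Given $h_{T(k)}$, cycle $k$ is distributed as a first cycle from state $0$, played with the strategy that DM1 has just started and with the continuation $\pi_2'\in\Pi_2$ of $\pi_2$. Stability therefore shows, inductively, that every $T(k)$ is almost surely finite and that

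$$E_k\,\tau_k^2\le M^2,\qquad E_k\,V_k^2\le M^2. \tag{4.1}$$

Moreover,

$$E_k\langle z_k,y_k\rangle\le0. \tag{4.2}$$

Indeed, if $z_k\ne0$, then $k\ge1$, the point $\rho=\bar r_{T(k)}$ lies outside $B$, and $z_k=-|z_k|u_\rho$. In that case $E_ky_k=(E_k\tau_k)\,(\phi(\pi_1(\rho),\pi_2')-C_\rho)$, so (4.2) follows from (3.2).

*i) The Size of a Cycle:* For $k\ge1$ we have $T(k)\ge k$, so $|\bar r_{T(k)}|\le(V_0+\dots+V_{k-1})/k$. Hence $\|\bar r_{T(k)}\|\le M$ for all $k\ge0$. Since $|C_\rho|\le|\rho|+d(\rho,B)\le2|\rho|+d(0,B)$, it follows that $\|c_k\|\le2M+d(0,B)$. Now $Y_k\le V_k+\tau_k|c_k|$, and $c_k$ is determined by $h_{T(k)}$. By (4.1),

$$\|y_k\|\le\|Y_k\|\le M+M\|c_k\|\le L. \tag{4.3}$$

*ii) The Mean-Square Bound:* Let $T(k)<n\le T(k+1)$. Because $c_k\in B$,

$$n\,d_n\le n\,|\bar r_n-c_k|=\Big|z_k+\sum_{m=T(k)}^{n-1}(r_m-c_k)\Big|. \tag{4.4}$$

At $n=T(k+1)$ this reads $|z_{k+1}|\le|z_k+y_k|$. In particular, each $z_k$ is square integrable. Squaring and using (4.2) and (4.3) gives $\|z_{k+1}\|^2\le\|z_k\|^2+L^2$. Thus

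$$\|z_k\|\le L\sqrt k. \tag{4.5}$$

*iii) The Pathwise Bound:* Put $W_k=2|z_k|Y_k+Y_k^2\ge0$. By Cauchy–Schwarz, (4.3) and (4.5),

$$E\,W_k\le(2\sqrt k+1)L^2\le3L^2\sqrt{k+1}.$$

For $T(k)<n\le T(k+1)$, the triangle inequality in (4.4) gives

$$(n\,d_n)^2\le(|z_k|+Y_k)^2=|z_k|^2+W_k. \tag{4.6}$$

The case $n=T(k+1)$ is $|z_{k+1}|^2\le|z_k|^2+W_k$. By induction, the right side of (4.6) is at most $W_0+\dots+W_k$. Every index $j$ in this sum satisfies $j+1\le T(k)+1\le n$. Dividing by $n^2$, we obtain almost surely

$$\sup_{n\ge N}d_n^2\ \le\ \sum_{j=0}^\infty\frac{W_j}{\max(N,j+1)^2}. \tag{4.7}$$

Taking expectations,

$$E\sup_{n\ge N}d_n^2\le3L^2\sum_{i=1}^\infty\frac{\sqrt i}{\max(N,i)^2}\le3L^2\Big(\frac{N\sqrt N}{N^2}+\int_N^\infty t^{-3/2}\,dt\Big)=\frac{9L^2}{\sqrt N}.$$

This is (3.3). Since $L$ does not depend on $\pi_2$, Markov's inequality gives (3.1). □

## V. Concluding Remarks

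Inequality (4.7) does the work of the three arguments listed in Section I. No maximal inequality is needed, because the $W_j$ are nonnegative. No interpolation is needed, because (4.6) holds at every stage of a cycle. No tail estimate for $T(k)$ is needed, because the first $n$ stages meet at most $n$ cycles. The proof also uses (4.2) only through its unconditional consequence $E\langle z_k,y_k\rangle\le0$.

The theorem in [12] states no explicit rate. Following the constants through its proof gives a bound of order $\epsilon^{-1}N^{-1/2}$ for the probability in (3.1), whereas (3.3) gives $\epsilon^{-2}N^{-1/2}$. If the rate matters, both can be improved by combining (4.6) with the supermartingale of [9], [11]. Put $w_k=\max(N,k+1)^{-2}$, so that $\sum_kw_k\le2/N$. Since $E_k|z_{k+1}|^2\le|z_k|^2+E_kY_k^2$ and $w_k$ is nonincreasing,

$$Z_k=w_k|z_k|^2+E_k\sum_{j\ge k}w_jY_j^2$$

is a nonnegative supermartingale with $EZ_0\le2L^2/N$. By (4.6), if $d_n>\epsilon$ for some $n\ge N$, then $\sup_kZ_k$ or $\sum_jw_jY_j^2$ exceeds $\epsilon^2/4$. The maximal inequality $P(\sup_kZ_k>a)\le EZ_0/a$ and Markov's inequality then give

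$$P\Big(\sup_{n\ge N}d_n>\epsilon\Big)\le\frac{16L^2}{\epsilon^2N}.$$

None of the results of Section III depends on this refinement.

## References

[1] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[2] H. Davenport, P. Erdős, and W. J. LeVeque, "On Weyl's criterion for uniform distribution," *Michigan Math. J.*, vol. 10, pp. 311–314, 1963.

[3] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[4] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, vol. 6, pp. 281–283, 1955.

[5] D. Kalathil, V. S. Borkar, and R. Jain, "Approachability in Stackelberg stochastic games with vector costs," arXiv:1411.0728, 2014.

[6] S. Kamal, "A vector minmax problem for controlled Markov chains," arXiv:1011.0675, 2010.

[7] E. Lehrer, "Approachability in infinite dimensional spaces," *Int. J. Game Theory*, vol. 31, pp. 253–268, 2002.

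[8] R. Lyons, "Strong laws of large numbers for weakly correlated random variables," *Michigan Math. J.*, vol. 35, pp. 353–359, 1988.

[9] J.-F. Mertens, S. Sorin, and S. Zamir, *Repeated Games*. Cambridge: Cambridge Univ. Press, 2015.

[10] E. Milman, "Approachable sets of vector payoffs in stochastic games," *Games Econ. Behav.*, vol. 56, pp. 135–147, 2006.

[11] V. Perchet, "Approachability, regret and calibration; implications and equivalences," arXiv:1301.2663, 2013.

[12] N. Shimkin and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers," *IEEE Trans. Automat. Contr.*, vol. 38, no. 1, pp. 84–95, 1993.
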